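# The Limits of Randomization in Online Packet Scheduling with Deadlines and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A router must send one expiring packet per slot. Packets have $K$ types, whose mean weights are learned from bandit feedback. For $2$-bounded instances, Genalti, Azize and Perchet (2026) give a randomized algorithm with $\frac54$-regret $\widetilde{\mathcal O}(\sqrt{KT})$, and ask whether a finite $K$ allows a smaller ratio. We determine how far both terms of this guarantee can be improved. The optimal ratio is exactly
$$\rho_K=1+\Big(\sqrt{K(K-1)}-(K-1)\Big)^2=\frac54-\frac1{8K}+\mathcal O(K^{-2}).$$
The minimax $\alpha$-regret is linear in $T$ for $\alpha<\rho_K$ and bounded in $T$ for $\alpha>\rho_K$. The minimax $\frac54$-regret is $K\min\{K,\log(T/K)\}$, up to a factor polylogarithmic in the minimum. The same rate is tight up to constants for every fixed $\alpha>\frac54$, and for the $\frac e{e-1}$-regret at every fixed slackness.

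## 1 Introduction

In *Online Packet Scheduling with Deadlines* (OPSD), weighted packets arrive over time, and a scheduler maximizes the weight that it sends before the deadlines. Genalti et al. (2026) introduced a learning version, $K$-OPSD. The scheduler sees the type of each packet, but observes its random weight only by sending it. Performance is measured by the $\alpha$-regret, where $\alpha$ pays for not knowing future arrivals and the additive term pays for not knowing the weights.

Their randomized guarantees combine a competitive ratio from OPSD with the $\sqrt{KT}$ rate of bandits. Neither is known to be necessary in $K$-OPSD. The $\frac54$ lower bound uses unboundedly many weights, and the $\sqrt{KT}$ lower bound concerns $\alpha=1$. This leaves the following question:

> *Which pairs of ratio and regret can a randomized scheduler attain?*

**Motivating Example.** Suppose the weights are clicks. The $\sqrt{KT}$ rate comes from types with nearly equal click rates, and a ratio $\alpha>1$ can absorb the cost of confusing them. It cannot absorb the search for the only type that produces clicks. An adversary can force a new search at every scale of click rates. Our results show that this repeated search essentially determines the cost of learning.

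### 1.1 Existing Results and Summary of Contributions

With unrestricted weights, the randomized ratio of $2$-bounded OPSD is $\frac54$ (Chin and Fung, 2003; Chin et al., 2006). Genalti et al. conjecture that $K$ types allow a smaller ratio, reaching $\frac76$ at $K=2$. That value is excluded by Dürr and Kamali (2020), who obtain $4-2\sqrt2$ for two weights and ask about three or more. Jeż (2011, Theorem 4 and Section 2.4) proves that his algorithm Mix-R is $(1-(1-1/s)^s)^{-1}$-competitive on $s$-bounded instances, with no additive constant.

Throughout, $L=\log_2(2T/K)$ and $M=\min\{K,L\}$.

| Setting | $\alpha$ | Genalti et al. | This paper |
|---|---|---|---|
| $2$-bounded | $<\rho_K$ | N.A. | $\Theta(T)$ for fixed $K,\alpha$ |
| | $\rho_K$ | N.A. | $\widetilde{\mathcal O}(\sqrt{KT})$ |
| | $\frac54-\frac1{8m}$, $\;4\le m\le K-2$ | N.A. | $T2^{-m}+K$, up to $\mathrm{poly}(m)$ |
| | $\frac54$ | $\widetilde{\mathcal O}(\sqrt{KT})$ | $\Omega(KM)$ and $\mathcal O(\min\{KL\log 2L,\;K^2\log^2K\})$ |
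| | fixed, $>\frac54$ | $\widetilde{\mathcal O}(\sqrt{KT})$ | $\Theta(KM)$ |
| $s$-bounded, $s$ fixed | $\frac e{e-1}$ | $\widetilde{\mathcal O}(\sqrt{KT})$ | $\Theta(KM)$ |

*Table 1: Minimax $\alpha$-regret of randomized algorithms. Lower bounds of order $K$ or $KM$ assume $K\ge16\alpha$.*

- We determine the randomized competitive ratio of $2$-bounded instances for every $K$ (Theorems 3.1 and 3.2). The lower bound re-optimizes the construction of Chin and Fung. The matching algorithm is new.
- We turn any competitive algorithm into a learning algorithm, losing a factor $1+\mathcal O(\varepsilon)$ and a logarithmic additive term (Theorem 4.1).
- We prove multi-scale regret lower bounds, which already hold for sleeping bandits (Theorems 4.2 and 4.3).

## 2 Setting and Technical Tools

Each packet has a release slot, a deadline at most $T$, and a type in $[K]$. At most one packet is sent per slot. An instance is *$s$-bounded* if every packet is available for at most $s$ slots. The case $s=1$ is the sleeping bandit problem (Kleinberg et al., 2010).

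As in Genalti et al., sending a packet of type $i$ yields an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_i$. The algorithm knows $s$, $K$ and $T$, where $T\ge K\ge2$.

**Adversary.** The arrival sequence is fixed in advance. This is the model in which the ratio $\frac54$ is attainable: with adaptive arrivals and unrestricted weights there is a lower bound of $\frac43$ (Bienkowski et al., 2011).

**$\alpha$-Regret.** Let $G_{\mathtt{OPT}}$ be the largest total mean weight of an offline schedule. The minimax $\alpha$-regret is
$$R^{(s)}_\alpha=\inf_{\mathtt{ALG}}\ \sup_{s\text{-bounded instances}}\big(G_{\mathtt{OPT}}-\alpha\,\mathbb E[G_{\mathtt{ALG}}]\big).$$
It is nonincreasing in $\alpha$. In OPSD, weights are revealed on arrival, and an algorithm is *$\rho$-competitive* if $G_{\mathtt{OPT}}\le\rho\,\mathbb E[G_{\mathtt{ALG}}]$ on every instance.

**The Ratios.** For real $\lambda\ge1$, let
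$$r(\lambda)=1+\sqrt{1+1/\lambda},\qquad \rho(\lambda)=1+r(\lambda)^{-2},\qquad \rho_K=\rho(K-1).$$
Thus $r(r-2)=1/\lambda$. For example, $\rho_2\approx1.172$, $\rho_3=11-4\sqrt6\approx1.202$ and $\rho_4\approx1.215$.

**Optimistic Indices.** Fix $\varepsilon\in(0,\frac1{10}]$ and put $\ell=\ln(1/\varepsilon)$. Let $S_k$ be the sum of the first $k$ samples of a type. Its index after $n$ samples is given by $U_0=1$ and
$$U_n=\min\left\{U_{n-1},\ \frac{S_n+1/\varepsilon}{n},\ \frac{2(S_n+\ell)}{n}\right\}.\tag{1}$$
The index does not depend on $T$. We control its expected underestimation, as in the analysis of MOSS (Audibert and Bubeck, 2009).

## 3 The Exact Randomized Ratio in 2-Bounded Instances

### 3.1 Breaking the $\frac54$ Barrier, without Learning

Fix $\lambda\in\{1\}\cup[2,\infty)$. Write $r=r(\lambda)$, $\eta=1/(1+r^2)$ and $\gamma=1-\eta=1/\rho(\lambda)$.

Call a set $W=\{w_1<\dots<w_k\}$ of positive weights *$\lambda$-small* if $k\le\lambda+1$, or if $\lambda\ge2$ and $w_k/w_1\le2^{\lambda-1/2}$. Define *offsets* by $d_W(0)=0$ and
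$$d_W(w_i)=\frac\eta\lambda\sum_{j<i}\varphi\Big(\frac{w_{j+1}}{w_j}\Big),\qquad 
\varphi(q)=\begin{cases}\min\{1,(1+\frac1{2\lambda})\log_2q\},&\lambda\ge2,\\ \min\{1,q-1\},&\lambda=1.\end{cases}$$

Let $b_t$ be a heaviest packet released at $t$ with deadline $t+1$. Let $v_t$ be a heaviest packet with deadline $t$ other than $b_{t-1}$. We identify packets with their weights, and a missing packet has weight $0$.

> **Algorithm 1: $\mathtt{ALG}^\lambda$**
>
> Draw one uniform $\xi\in[0,1]$, and set $u_0=b_0=0$. In each slot $t$:
> 1. Let $d_t=d_W$, where $W$ is the set of positive weights seen so far.
> 2. Set $u_t=\max\{v_t,\min\{u_{t-1},b_{t-1}\}\}$.
> 3. Set $\sigma_t=1$ if $u_t\ge b_t$, and $\sigma_t=d_t(b_t)+\max\{\eta,\gamma u_t/b_t\}$ otherwise.
> 4. If $\xi>\sigma_t$, send $b_t$. Otherwise send the heaviest pending packet with deadline $t$, if there is one.

Chin et al. (2006) send an expiring packet $a$ instead of a heavier $b$ with probability $4a/(5b)$. Algorithm 1 modifies this rule in two main ways. It replaces $a$ by $u_t$, the marginal value of slot $t$ to $\mathtt{OPT}$ if $b_t$ is not sent there. It also adds an offset, so that $b_t$ is postponed more often when few heavier weights can still appear.

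**Theorem 3.1 (Competitive Ratio of $\mathtt{ALG}^\lambda$).** *$\mathtt{ALG}^\lambda$ is $\rho(\lambda)$-competitive on $2$-bounded OPSD instances whose positive weights form a $\lambda$-small set. In particular, $\mathtt{ALG}^{K-1}$ is $\rho_K$-competitive when there are at most $K$ distinct weights.*

*Proof Idea.* After slot $t$, the algorithm may trail $\gamma$ times the optimum by at most $d_t(b_t)b_t$. This debt can be repaid because offsets never exceed $\eta$. All full proofs are in Appendix B.

### 3.2 Competitive Ratio Lower Bound

**Theorem 3.2 (Linear Regret below $\rho_K$).** *For every integer $1\le m\le K-1$ and every $1\le\alpha<\rho(m)$,*
$$R^{(2)}_\alpha\ge\tfrac13\,(\rho(m)-\alpha)\,2^{-m}\,T.$$
*This holds even if the weights are deterministic and known.*

The case $m=K-1$ shows that $\rho_K$ is optimal. The instance is the ladder of Hajek (2001) with the random stopping of Chin and Fung (2003). We let the weights grow by a factor $r(m)$ instead of $2$. For $m=1$ this is the instance of Dürr and Kamali.

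## 4 Logarithmic $\alpha$-Regret in $K$-OPSD

### 4.1 Regret Upper Bound, with Learning

Multiplicative slack is known to remove square-root terms from regret bounds in unconstrained online learning (Foster et al., 2016; Lykouris et al., 2017). Theorem 3.1 supplies such slack at $\alpha=\frac54$. Even when $K$ is large, weights below $K/T$ are negligible, which leaves slack of order $1/L$.

Indices depend on the algorithm's past coins, whereas Theorem 3.1 needs a fixed input. We therefore freeze the indices on randomly shifted blocks, in the manner of Hochbaum and Maass (1985).

> **Algorithm 2: $\mathtt{LEARN}(\mathtt A,\varepsilon,\tau)$**
>
> 1. Cut time into blocks of $B=\lceil s/\varepsilon\rceil$ slots, with a uniformly random shift.
> 2. Discard every packet whose window is not contained in one block.
> 3. At the start of a block, give each type the weight $\max\{\tau,U\}$, where $U$ is its current index (1).
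> 4. Run a fresh copy of $\mathtt A$ on the block with these weights.

**Theorem 4.1 (Upper Bound on the Regret of $\mathtt{LEARN}$).** *Let $\tau\in[0,1]$ and $\rho\le2$. Suppose $\mathtt A$ is $\rho$-competitive on $s$-bounded OPSD instances with at most $K$ distinct weights, all in $[\tau,1]$. Then the $\rho(1+12\varepsilon)$-regret of Algorithm 2 is at most*
$$\text{(i)}\quad\mathcal O\Big(\tau T+K\ell\log\frac2\tau+\frac{K(\ell+s)}\varepsilon\Big)\quad\text{if }\tau>0,$$
$$\text{(ii)}\quad\mathcal O\Big(K^2\ell\log\frac s\varepsilon+\frac{K(\ell+s)}\varepsilon\Big)\quad\text{if }\tau=0.$$

*Proof Idea.* A type costs $\mathcal O(\ell)$ for each dyadic scale that its index crosses on the way down to its mean. For (ii), only scales near one of the $K$ true means need to be charged.

### 4.2 Regret Lower Bounds

No constant ratio removes the cost of order $K$ per scale.

**Theorem 4.2 (Lower Bound for Every Ratio).** *For $\alpha\ge1$, $K\ge16\alpha$ and $s\ge1$,*
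$$R^{(s)}_\alpha\ge\frac{KM}{384\,\alpha}.$$

The factor $\ell$ in Theorem 4.1 is also necessary.

**Theorem 4.3 (Lower Bound for Small Slack).** *There is a universal $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $K\ge4$ and $T\ge K/\varepsilon$,*
$$R^{(1)}_{1+\varepsilon}=\Omega\big(KM\log(1/\varepsilon)\big).$$

The greedy algorithm is $1$-competitive for $s=1$. So Theorem 4.1(i), with $\tau=K/T$, matches Theorem 4.3 up to constants whenever $1/\varepsilon\le L\le K$.

### 4.3 The Minimax $\alpha$-Regret

**Theorem 4.4 (Minimax Rates).**

1. *Fix $K$ and $\alpha\ge1$. Then $R^{(2)}_\alpha=\Theta(T)$ if $\alpha<\rho_K$, and $R^{(2)}_\alpha$ is bounded in $T$ if $\alpha>\rho_K$. At the threshold, $R^{(2)}_{\rho_K}=\mathcal O(L\sqrt{KT})$ for all $K,T$.*
2. *We have $R^{(2)}_{5/4}=\mathcal O(\min\{KL\log 2L,\ K^2\log^2K\})$. If $K\ge20$, then $R^{(2)}_{5/4}\ge KM/480$.*
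3. *Fix either $s=2$ and $\alpha>\frac54$, or any $s$ and $\alpha=\frac e{e-1}$. Then $R^{(s)}_\alpha=\Theta(KM)$ for $K\ge16\alpha$, with constants depending only on $s$ and $\alpha$.*
4. *For integers $4\le m\le K-2$ and $\alpha=\frac54-\frac1{8m}$,*
$$\frac{T2^{-m}}{48m(m+1)}\le R^{(2)}_\alpha\le\mathcal O\big(T2^{-m}+Km^2\log m\big).$$

Part 4 identifies what a square-root regret budget can buy. If $K\ge L$ and $T/K\to\infty$, the smallest ratio attainable with regret $\sqrt{KT}$ is
$$\frac54-\frac{1+o(1)}{4\log_2(T/K)}.$$

## 5 Final Remarks and Future Directions

**The two improvements have one cause.** Forcing a ratio within $\frac1{8m}$ of $\frac54$ takes about $m$ weights spanning a range of about $2^m$. Finitely many types limit the first quantity, and a finite horizon limits the second. The remaining slack pays for estimation errors.

**Bounded weights matter.** The regret upper bounds use that a $[0,1]$-valued weight has variance at most its mean. They do not apply to Gaussian noise of fixed variance.

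### 5.1 Future Directions

Two gaps remain. At $\alpha=\frac54$, the bounds differ by a factor $\mathcal O(\log 2L)$ when $L\le K$, and by $\mathcal O(\log^2K)$ in general. By Theorem 4.3, the former factor cannot be removed by improving Theorem 4.1 in general. At $\alpha=\rho_K$ exactly, we do not know whether polynomial growth in $T$ is necessary.

## A Technical Lemmas

**Lemma A.1.** *For $\lambda\ge1$, we have $r(\lambda)^\lambda\le e^{1/4}2^\lambda$ and*
$$\frac1{8(\lambda+1)}\le\frac54-\rho(\lambda)\le\frac1{8\lambda}.$$

*Proof.* Since $r-2=1/(\lambda r)$, we have $2\le r\le2(1+\frac1{4\lambda})$. This gives the first claim. The second follows from $\frac54-\rho(\lambda)=\frac{r+2}{4\lambda r^3}$ and $(1+\frac1{4\lambda})^3\le1+\frac1\lambda$. ∎

**Lemma A.2 (Properties of the Offsets).** *Let $W$ be $\lambda$-small and $d=d_W$. Then $d$ is nondecreasing with values in $[0,\eta]$, and $d_{W'}\le d$ on every $W'\subseteq W$. For $a<b$ in $W$,*
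$$(d(b)-d(a))\,a\le\eta(b-a),\tag{2}$$
$$\big(d(b)+\gamma a/b\big)a+\eta b-\gamma a\ge d(a)\,a.\tag{3}$$

*Proof.* Let $q=b/a$. Since $\gamma=r^2\eta$ and $r(r-2)=1/\lambda$, inequality (3) is equivalent to
$$d(b)-d(a)\ge\eta\Big(r^2-\frac{r^2}q-q\Big)=\frac\eta\lambda\Big(1-\frac{\lambda(q-r)^2}q\Big).\tag{4}$$

If $\lambda=1$, then $|W|\le2$ and only (4) needs proof. Its right side is at most $\eta$. It is also at most $\eta(q-1)$, because $2q+r^2/q\ge2\sqrt2\,r=1+r^2$.

Now let $\lambda\ge2$. Then $\varphi(q)=\min\{1,C\ln q\}$, where $C=(1+\frac1{2\lambda})/\ln2\le2\le\lambda$. The bound $d\le\eta$ follows from $|W|-1\le\lambda$ or from $(1+\frac1{2\lambda})(\lambda-\frac12)\le\lambda$.

Since $0\le\varphi(qq')\le\varphi(q)+\varphi(q')$, inserting a weight cannot decrease an offset. For the same reason,
$$\frac\eta\lambda\varphi(q)\le d(b)-d(a)\le\frac\eta\lambda C\ln q\le\eta(q-1).$$
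This proves (2).

For (4), put $z=\ln(q/r)$. Then $(q-r)^2/q=r(e^z-2+e^{-z})\ge2z^2$, so
$$C\ln q+\frac{\lambda(q-r)^2}q\ge C\ln2+Cz+2\lambda z^2\ge1+\frac1{2\lambda}-\frac{C^2}{8\lambda}\ge1.$$
Hence $\varphi(q)\ge1-\lambda(q-r)^2/q$, which gives (4). ∎

**Lemma A.3.** *In a $2$-bounded OPSD instance, $G_{\mathtt{OPT}}=\sum_t\max\{u_t,b_t\}$.*

*Proof.* Suppose a schedule sends, in slot $t$, a packet $p\ne b_t$ with deadline $t+1$. Swap $p$ with $b_t$ if the latter is sent, and replace $p$ by $b_t$ otherwise. So we may restrict attention to schedules in which only the packets $b_t$ are sent before their deadlines.

Let $O_t$ be the best gain of such a schedule in slots $1,\dots,t$. Let $O'_t$ be the best such gain without $b_t$, and set $O_0=O'_0=0$. Then
$$O'_t=\max\{O_{t-1}+v_t,\ O'_{t-1}+b_{t-1}\},\qquad O_t=\max\{O'_t,\ O_{t-1}+b_t\}.$$
By induction, $O'_t-O_{t-1}=u_t$ and $O_t-O'_t=(b_t-u_t)^+$. Summing over $t$ proves the claim. ∎

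**Lemma A.4 (Properties of the Index).** *For a type with mean $\mu$:*

- *(a) $\mathbb E\min\{\mu,\inf_nU_n\}\ge(1-2\varepsilon)\mu$.*
- *(b) If $0<y\le1$ and $y\ge8\mu$, then $\mathbb E\,|\{n\ge0:U_n\ge y\}|=\mathcal O(\ell/y)$.*
- *(c) $\mathbb E\sum_{n\ge0}\big(\min\{U_n,16\mu\}-(1+\varepsilon)\mu\big)^+=\mathcal O(\ell/\varepsilon)$.*

*Proof.* By convexity, a sample $X$ satisfies $\mathbb Ee^{\theta X}\le\exp(\mu(e^\theta-1))$ for every real $\theta$.

(a) For $x>0$ we have $e^{-2x}-1\le-2x(1-x)$. So $\exp\big(2x(n\mu(1-x)-S_n)\big)$ is a nonnegative supermartingale. By Ville's inequality, for $a>0$,
$$\mathbb P\big(\exists n:\ S_n+a\le n\mu(1-x)\big)\le e^{-2xa}.$$
Take $a=1/\varepsilon$ and integrate over $x$. This gives $\mathbb E\big(\mu-\inf_n(S_n+1/\varepsilon)/n\big)^+\le\varepsilon\mu/2$.

Next take $a=\ell$ and $x=\frac12$. This gives $\mathbb P\big(\inf_n2(S_n+\ell)/n<\mu\big)\le\varepsilon$. Adding the two expected deficits proves (a).

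(b) If $n\ge8\ell/y$ and $U_n\ge y$, then $S_n\ge3ny/8$. Since $\mathbb Ee^{S_n}\le e^{ny/4}$, this has probability at most $e^{-ny/8}$. The expected count is therefore at most $1+8\ell/y+8/y$.

(c) Assume $\mu>0$. The terms with $n\le1/(\varepsilon\mu)$ total at most $32/\varepsilon$. For larger $n$, use $(1+z)^+\le e^z$ and $e^\varepsilon-1\le\varepsilon+\frac34\varepsilon^2$ to get
$$\mathbb E\big(U_n-(1+\varepsilon)\mu\big)^+\le\frac{\mathbb E\,e^{\varepsilon(S_n-(1+\varepsilon)n\mu)}}{\varepsilon n}\le\frac{e^{-n\mu\varepsilon^2/4}}{\varepsilon n}.$$
Those with $n\le1/(\varepsilon^2\mu)$ total at most $(1+\ell)/\varepsilon$. The rest total at most $4/\varepsilon$. ∎

## B Omitted Proofs

### B.1 Competitive Ratio

**Proof of Theorem 3.1.** The quantities $v_t,b_t,u_t,d_t,\sigma_t$ depend only on the input. Set $\sigma_0=1$ and $d_0=0$.

Fix $t$ and drop the subscript $t$. Write
$$x=b_{t-1},\qquad y=\min\{u_{t-1},x\},\qquad\sigma'=\sigma_{t-1},\qquad\delta=d_{t-1}(x).$$
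Then $u=\max\{v,y\}$. Lemma A.2 gives $\delta\le d(x)\le\eta$ and $\sigma,\sigma'\in[\eta,1]$. In both branches of the definition of $\sigma'$,
$$\sigma'\ge\delta+\eta,\qquad\sigma'x\ge\delta x+\gamma y.\tag{5}$$

Packet $v$ is always pending, and $x$ is pending exactly when $\xi\le\sigma'$. The expected gain in slot $t$ is therefore $(1-\sigma)b+F$, where
$$F=\sigma v+\min\{\sigma,\sigma'\}(x-v)^+\ \ge\ \min\{\sigma,\sigma'\}\,x.$$
We claim that
$$(1-\sigma)b+F+d(b)b-\delta x\ge\gamma\max\{u,b\}.\tag{6}$$
The offset terms telescope, and $b_0=b_T=0$. So (6) and Lemma A.3 prove the theorem.

**Case 1: $u\ge b$.** Here $\sigma=1$. If $u=y$, then $F\ge\sigma'x\ge\delta x+\gamma u$ by (5). If $u=v$, then
$$F\ge v+\eta(x-v)^+\ge\gamma v+\eta x\ge\gamma u+\delta x.$$

**Case 2: $u<b$.** Let $z=\max\{\eta b,\gamma u\}$. Then $\sigma b=d(b)b+z$, and (6) becomes
$$F+\eta b-z\ge\delta x.\tag{7}$$
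If $z=\eta b$, this follows from $F\ge\eta x$. So assume $z=\gamma u>\eta b$, which means $\sigma=d(b)+\gamma u/b$.

*Case 2a: $v<x$ and $\sigma<\sigma'$.* Here $F=\sigma x$ and $u\le x$. The left side of (7) equals
$$d(b)x+\eta b+\gamma u(x/b-1).$$
If $x<b$, replacing $u$ by $x$ can only decrease this expression, and (3) then bounds it below by $d(x)x\ge\delta x$. If $x\ge b$, then $\gamma u>\eta b$ bounds it below by $\eta x\ge\delta x$.

*Case 2b: not Case 2a, and $u=y>v$.* Then $v<x$, so $\sigma\ge\sigma'$. By (5), $F\ge\sigma'x\ge\delta x+z$.

*Case 2c: not Case 2a, and $u=v$.* Then $F=\sigma v+\sigma'(x-v)^+$. By (3) with $a=v$, and by (5), the left side of (7) is at least
$$d(v)v+(\delta+\eta)(x-v)^+.$$
If $v\ge x$, this is at least $d(x)x\ge\delta x$. If $v<x$, then (2) gives $\eta(x-v)\ge(\delta-d(v))v$, so it is again at least $\delta x$. ∎

**Proof of Theorem 3.2.** Let $r=r(m)$, and use the weights $x_j=r^{j-m}$ for $0\le j\le m$.

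A gadget occupies slots $0,\dots,m$. Draw $J\in\{0,\dots,m\}$ with $\mathbb P(J\ge j)=r^{-j}$. In each slot $j\le J$, release $x_j$ with deadline $j$. If $j<m$, also release $x_{j+1}$ with deadline $j+1$.

*Gain of the algorithm.* Condition on $J\ge j$ with $j<m$, and on the history. Then $J=j$ with probability $1-1/r$. Credit step $j$ with the gain in slot $j$ and, if $J=j$, with the gain in slot $j+1$.

Sending $x_{j+1}$ earns credit $rx_j$. Any other action earns expected credit at most $x_j+(1-1/r)x_{j+1}=rx_j$. Step $m$, if reached, earns at most $x_m$. So the expected gain is at most $x_0(mr+1)$.

*Gain of the optimum.* It can send $x_{j+1}$ in each slot $j<J$, then $x_J$ in slot $J$, and finally $x_{J+1}$ if $J<m$. Its expected gain is at least
$$x_0\big(mr+1+m(1-1/r)\big)=\rho(m)\,x_0(mr+1).$$
The equality uses $mr+1=mr(r-1)$.

Concatenate $\lfloor T/(m+1)\rfloor\ge T/(2m+2)$ independent gadgets. The expected $\alpha$-regret is at least $\frac12Tr^{-m}(\rho(m)-\alpha)$, and some fixed sequence attains this value. Lemma A.1 and $2e^{1/4}<3$ complete the proof. ∎

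### B.2 Regret Upper Bound

**Proof of Theorem 4.1.** Draw the sample sequence of each type in advance, independently of all coins.

**Bounding the overestimation.** Define a set $Y\subseteq\{1,\frac12,\frac14,\dots\}$ of scales as follows.

- In case (i), $Y$ contains the scales $y>\tau/2$. Then $|Y|=\mathcal O(\log(2/\tau))$.
- In case (ii), $Y$ contains the scales with $\varepsilon\mu_k/(2B)\le y\le16B^2\mu_k$ for some type $k$. Then $|Y|=\mathcal O(K\log B)$.

For each type $i$ and $w\in(0,1]$, let
$$g_i(w)=\big(\min\{w,16\mu_i\}-(1+\varepsilon)\mu_i\big)^++2\sum_{y\in Y,\ y\ge8\mu_i}y\,\mathbf 1\{w\ge y\}.$$
This function is nondecreasing and at most $5$. Considering $w\le16\mu_i$ and $w>16\mu_i$ separately gives
$$w\le(1+\varepsilon)\mu_i+g_i(w)\qquad\text{whenever }w\in[y,2y)\text{ for some }y\in Y.\tag{8}$$

For a retained packet $p$ of type $i$, let $U_p$ be the index at the start of its block. Write $\mu_p=\mu_i$, $w_p=\max\{\tau,U_p\}$ and $g_p=g_i(U_p)$.

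If $p$ is sent after $n$ earlier packets of its type, then $U_p\le U_{(n-B)^+}$. The sent packets of type $i$ thus have total $g_p$ at most $5B+\sum_{n\ge0}g_i(U_n)$. By Lemma A.4(b) and (c),
$$\Gamma:=\mathbb E\sum_{p\text{ sent}}g_p=\mathcal O\big(K(B+\ell/\varepsilon+\ell|Y|)\big).\tag{9}$$

**One block.** Fix an optimal schedule for the true means. For a block, let $P$ be the sum of $\min\{\mu_p,w_p\}$ over the retained packets that this schedule sends in it. Let $\mu^*$ and $w^*$ be the largest $\mu_p$ and the largest $w_p$ among all its retained packets, or $0$ if there are none.

Condition on the shift and on the history before the block. The input to $\mathtt A$ is then fixed. With sums taken over the packets sent in the block, competitiveness gives
$$\max\{P,w^*\}\le\rho\,\mathbb E\sum w_p.\tag{10}$$
We claim that
$$P\le\mathbb E\sum\big(\rho(1+\varepsilon)\mu_p+2\tau+2g_p\big)+2\varepsilon\mu^*.\tag{11}$$

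In case (i), either $w_p=\tau$ or (8) applies to $w_p=U_p$. So (10) implies (11).

In case (ii), we may assume $\mu^*>0$, since otherwise $P=0$. There are two subcases.

- Suppose $w^*\le16B^2\mu^*$. The sent packets with $w_p\le\varepsilon\mu^*/B$ have total weight at most $\varepsilon\mu^*$. Inequality (8) applies to all the others, so (10) implies (11).
- Suppose $w^*>16B^2\mu^*$. By (10), $\mathbb E\sum w_p\ge w^*/2$. Packets lighter than $w^*/(4B)$ contribute at most $w^*/4$. Hence the expected number of sent packets with $w_p\ge w^*/(4B)>4B\mu^*$ is at least $\frac14$. The set $Y$ has a scale in $(2B\mu^*,4B\mu^*]$, and this scale exceeds $8\mu^*$. Each such packet therefore has $g_p\ge4B\mu^*$. So $\mathbb E\sum g_p\ge B\mu^*\ge P$.

**Summing over blocks.** Each packet is retained with probability at least $1-\varepsilon$, independently of the sample sequences. By Lemma A.4(a), the expected sum of $P$ over all blocks is at least $(1-3\varepsilon)G_{\mathtt{OPT}}$.

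The sum of $\mu^*$ over all blocks is at most $G_{\mathtt{OPT}}$, because sending one retained packet per block is feasible. Thus (11) yields
$$(1-5\varepsilon)G_{\mathtt{OPT}}\le\rho(1+\varepsilon)\,\mathbb E[G_{\mathtt{ALG}}]+2\tau T+2\Gamma.$$
For $\varepsilon\le\frac1{10}$ we have $1-5\varepsilon\ge\frac12$ and $\frac{1+\varepsilon}{1-5\varepsilon}\le1+12\varepsilon$. Substituting (9) proves both bounds. ∎

### B.3 Regret Lower Bounds

Both constructions are $1$-bounded. To *offer* a type during a phase means to release one packet of that type in each of its slots. Each instance is drawn before the run, so a bound on the average regret holds for some fixed instance.

**Proof of Theorem 4.2.** Let $a=\lfloor K/(16\alpha)\rfloor\ge1$ and $m=\min\{\lfloor K/2\rfloor,\lfloor L\rfloor\}$. For $j\in[m]$, put $\nu_j=2^{1-j}$ and $H_j=a/\nu_j$, and let $H_0=0$. Note that $H_m\le K2^{L-1}=T$.

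Draw distinct types $i_1,\dots,i_m$ uniformly. Type $i_j$ is Bernoulli with mean $\nu_j$, and all other types have weight $0$. Phase $j$ consists of slots $H_{j-1}+1,\dots,H_j$. It offers every type except $i_1,\dots,i_{j-1}$. The optimum gains at least $a/2$ in each phase.

Fix $j$ and condition on $(i_k)_{k\ne j}$. Then $i_j$ is uniform over at least $K/2$ candidates, and the arrivals up to slot $H_j$ do not depend on it.

Until $i_j$ first returns $1$, the run agrees with a reference run in which every candidate returns $0$. Through slot $H_j$, the reference run is independent of $i_j$. It therefore sends $i_j$ at most $2H_j/K$ times in expectation. So the algorithm observes a $1$ from $i_j$ with probability at most $2\nu_jH_j/K=2a/K$.

After that observation, its expected further gain from $i_j$ is at most $\nu_jH_j=a$. Its total expected gain from $i_j$ is thus at most
$$\frac{2a(1+a)}K\le\frac{4a^2}K\le\frac a{4\alpha}.$$
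The $\alpha$-regret is therefore at least $ma/4$. Finally, $m\ge M/3$ and $a\ge K/(32\alpha)$. ∎

**Proof of Theorem 4.3.** Take $\varepsilon_0\le2^{-12}$, so that $L\ge\log_2(1/\varepsilon)\ge12$. Let $h=\lfloor\varepsilon^{-1/2}\rfloor$, $m=\lfloor M/4\rfloor\ge1$ and $\nu_j=2^{-j-1}$. Phase $j\in[m]$ has $hK/\nu_j$ slots. The total length is at most $hK2^{m+2}\le K2^{3L/4+2}\le T$.

Type $j\in[m]$ has constant weight $\nu_j$. The other types form a pool. Draw distinct $i_1,\dots,i_m$ uniformly from the pool, and independent fair bits $z_1,\dots,z_m$. Type $i_j$ is Bernoulli with mean $2\nu_jz_j$, and the remaining pool types have weight $0$. Phase $j$ offers type $j$ and every pool type except $i_1,\dots,i_{j-1}$.

Let $R$ be the expected ordinary regret. Let $D_j$ be the pool without $\{i_k:k\ne j\}$, so $|D_j|\ge K/2$. Let $N_j$ count the sent packets with types in $D_j$ during phases $1,\dots,j$, and put
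$$x_j=\frac{\nu_j}{K}\,\mathbb E[N_j\mid z_j=0].$$

*Cost of exploring.* Let $Z_k$ count the zero-mean packets sent in phase $k$. Each costs regret at least $\nu_k$. If $z_j=0$, then $N_j\le\sum_{k\le j}Z_k$. Hence
$$K\sum_jx_j\le2\,\mathbb E\sum_j\nu_j\sum_{k\le j}Z_k\le4\,\mathbb E\sum_k\nu_kZ_k\le4R.\tag{12}$$

*Cost of not exploring.* Couple the runs with $z_j=0$ and $z_j=1$, keeping everything else equal. Let $N$ be the number of times the first run sends $i_j$.

Given $(i_k)_{k\ne j}$, the first run is independent of $i_j\in D_j$ through phase $j$. So $\mathbb E[\nu_jN]\le2x_j$.

Given the first run, the second agrees with it through phase $j$ with probability $(1-2\nu_j)^N\ge e^{-4\nu_jN}$. In that event its regret in phase $j$ is at least $(hK-\nu_jN)^+$, because all other offered types have mean at most $\nu_j$.

The function $y\mapsto e^{-4y}(hK-y)^+$ is convex and nonincreasing. By Jensen's inequality, phase $j$ contributes at least
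$$\tfrac12e^{-8x_j}(hK-2x_j)^+$$
to $R$. This is at least $K\sqrt h/4$ when $x_j\le\frac1{16}\ln h$.

If at least half of the phases satisfy $x_j\le\frac1{16}\ln h$, sum their contributions. Otherwise use (12). Either way, $R\ge Km\ln h/128$.

Since $\mathbb E[G_{\mathtt{ALG}}]\le2hKm$, the $(1+\varepsilon)$-regret is at least $Km\big(\frac1{128}\ln h-2\sqrt\varepsilon\big)$. This proves the claim for small enough $\varepsilon_0$. ∎

### B.4 Minimax Rates

**Proof of Theorem 4.4.** The lower bound in Part 1 is Theorem 3.2 with $m=K-1$. Those in Parts 2 and 3 follow from Theorem 4.2. For Part 4, apply Theorem 3.2 with $m+1$, noting that $\rho(m+1)-\alpha\ge\frac1{8m(m+1)}$ by Lemma A.1.

The upper bounds use Theorems 3.1 and 4.1. Note that $\rho(1+12\varepsilon)\le\rho+15\varepsilon$ whenever $\rho\le\frac54$.

1. Regret never exceeds $T$. For $\alpha>\rho_K$, use $\mathtt{ALG}^{K-1}$ in (ii) with $\varepsilon=\min\{\frac1{10},\frac{\alpha-\rho_K}{15}\}$. For $\alpha=\rho_K$, use it in (i) with $\tau=K/T$ and $\varepsilon=\frac1{10}\sqrt{K/T}$. Lowering the ratio to $\rho_K$ adds at most $15\varepsilon T$. The total is $\mathcal O(KL^2+L\sqrt{KT})=\mathcal O(L\sqrt{KT})$.

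2. Use $\mathtt{ALG}^\lambda$ with $\varepsilon=\frac1{120(\lambda+1)}$, so that $\rho(\lambda)+15\varepsilon\le\frac54$ by Lemma A.1. Taking $\lambda=L+1$ and $\tau=K/T$ in (i) gives $\mathcal O(KL\log2L)$. Taking $\lambda=K-1$ in (ii) gives $\mathcal O(K^2\log^2K)$.

3. Use $\mathtt{ALG}^{K-1}$ in the first setting and Mix-R in the second. In each, the competitive ratio is below $\alpha$ by a margin depending only on $s$ and $\alpha$. So $\varepsilon$ can be a constant. Then (i) with $\tau=K/T$ gives $\mathcal O(KL)$, and (ii) gives $\mathcal O(K^2)$.

4. Use $\mathtt{ALG}^\lambda$ in (i) with $\lambda=m-2$, $\tau=2^{3-m}$ and $\varepsilon=\frac1{120m^2}$. Every finite subset of $[\tau,1]$ is $\lambda$-small, and
$$\rho(\lambda)+15\varepsilon\le\frac54-\frac1{8(m-1)}+\frac1{8m^2}\le\alpha.$$
The resulting regret is $\mathcal O(T2^{-m}+Km^2\log m)$. ∎
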